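# A Complexity Threshold for Invariant Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations needed to solve a variational-like inequality whose map is $L$-Lipschitz and invariant monotone with respect to an unknown kernel $\eta$ satisfying $\|\eta(x,y)-(x-y)\|\le\varepsilon\|x-y\|$. The feasible set is closed, convex, and invex, and a solution exists at distance $R$ from the starting point. The goal is a residual of at most $LR/\kappa$. For large $\kappa$, we show that the critical value of $\varepsilon$ is, up to constant factors,
$$\varepsilon_*(\kappa)=\sqrt{\log\log\kappa/\log\kappa}.$$
If $\gamma\in(0,1]$ is fixed and $\varepsilon\le\gamma^2\varepsilon_*(\kappa)/1500$, then $\kappa^{1+\gamma}$ evaluations suffice in every dimension. If $\varepsilon\ge C\varepsilon_*(\kappa)$, then every randomized method needs $\exp(cn/\log\kappa)$ evaluations in the worst case in dimension $n\ge(\log\kappa)^2$, where $C$ and $c$ are absolute constants. The lower bound holds even for unconstrained, strongly invariant monotone maps. For kernels induced by a change of variables whose Jacobian is within $\gamma^2/1500$ of the identity, the upper bound holds for all large $\kappa$.

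**Key Words.** Invariant monotone maps, variational-like inequalities, oracle complexity, fractional differences, approximate fixed points.

## 1. Introduction

Monotonicity allows equilibrium problems to be solved at a cost that does not depend on the dimension. For an $L$-Lipschitz monotone map on $\mathbb R^n$ and a starting point at distance $R$ from a zero, $O(\kappa)$ evaluations bring the residual down to $LR/\kappa$. In high dimension, no deterministic method does better; see Refs. 1–2.

Many weaker hypotheses have been proposed. In Ref. 3, Karamardian and Schaible related generalized monotonicity to generalized convexity. In Ref. 4, Hanson replaced the difference $x-y$ in the convexity inequality by a kernel $\eta(x,y)$, and in Ref. 5 Craven connected such kernels with changes of variables. In Ref. 6, Yang, Yang, and Teo introduced invariant monotone maps and their generalizations. They pointed to the role of monotonicity in existence theory and in solution methods, and they singled out kernels of the form $x-y+o(\|x-y\|)$. Existence theorems for the associated variational-like inequalities are given in Refs. 7–8. These works leave open how far the kernel may move from $x-y$ before efficient solution methods cease to exist.

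The closest algorithmic results that we know concern special departures from monotonicity. In Ref. 9, gradient and extragradient methods are shown to tolerate relative errors in a strongly monotone map, at levels that decay like a negative power of the condition number. In Ref. 10, the loss of monotonicity may be proportional to the residual, but it is of second order in $\|x-y\|$. In Ref. 11, problems that are monotone in hidden coordinates are solved by methods that use those coordinates. On the negative side, general Brouwer problems need exponentially many evaluations (Refs. 12–14), but those theorems do not restrict the map to be nearly monotone.

In this paper, we answer the question, up to constant factors, for kernels within relative distance $\varepsilon$ of $x-y$. We consider Lipschitz invariant monotone maps on closed convex invex sets, assume that a solution exists, and take $\kappa$ large. The critical distance is of order
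$$\varepsilon_*(\kappa)=\sqrt{\log\log\kappa/\log\kappa}.$$
Below a small multiple of it, a method that never uses the kernel almost attains the optimal complexity for monotone maps (Theorem 3.1). Above a large multiple, the worst-case complexity is exponential in the dimension, even if the kernel can be evaluated (Theorem 4.1). Changes of variables with small, fixed distortion escape this barrier (Theorem 5.1).

The two bounds reflect one mechanism. The loss of monotonicity accumulates in mean square over the length scales of the problem, so about $\varepsilon^{-2}$ dyadic scales multiply an error by a constant. The initial error is of order $\varepsilon$. Hence about $\varepsilon^{-2}\log(1/\varepsilon)$ scales can be crossed before the error becomes of order one.

Several classical ideas enter the upper bound. The robustness of fractional integration in a feedback loop goes back to Bode (Ref. 15), and our weights are those of discrete fractional calculus (Ref. 16). Summing monotonicity inequalities against a convolution is the multiplier method of Zames and Falb (Ref. 17). Lemma 3.1 is a form of Kato's inequalities for fractional powers (Ref. 18). The lower bound is a reduction from Rubinstein's theorem (Ref. 13).

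## 2. Invariant Monotone Maps with Kernels Close to $x-y$

Let $\Gamma$ be a nonempty closed convex subset of $\mathbb R^n$, with projection $\Pi$ and normal cone $N_\Gamma$. Let $\eta:\Gamma\times\Gamma\to\mathbb R^n$ and $F:\Gamma\to\mathbb R^n$. Norms are Euclidean, and $\log$ is the natural logarithm.

**Definition 2.1.** See Ref. 6. The set $\Gamma$ is invex with respect to $\eta$ if $y+t\eta(x,y)\in\Gamma$ for all $x,y\in\Gamma$ and $t\in[0,1]$. The map $F$ is invariant monotone with respect to $\eta$ if
$$\eta(x,y)^TF(y)+\eta(y,x)^TF(x)\le-\mu\|x-y\|^2,\qquad x,y\in\Gamma,\tag{1}$$
with $\mu=0$. We call $F$ strongly invariant monotone if (1) holds with $\mu>0$.

**Definition 2.2.** The map $\eta$ is an $\varepsilon$-kernel if
$$\|\eta(x,y)-(x-y)\|\le\varepsilon\|x-y\|,\qquad x,y\in\Gamma.$$

**Assumption S.** The map $\eta$ is an $\varepsilon$-kernel, and $\Gamma$ is invex with respect to $\eta$. The map $F$ is $L$-Lipschitz and satisfies (1) with some $\mu\ge0$. There exists $x^*\in\Gamma$ solving the variational-like inequality
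$$\eta(x,x^*)^TF(x^*)\ge0,\qquad x\in\Gamma.\tag{2}$$

**Remark 2.1.** We do not use Assumption C of Ref. 6. Contrary to Remark 2.3 there, it does not follow from $\eta(x,y)=x-y+o(\|x-y\|)$, as the kernel $(x-y)+(x-y)^3$ on $\mathbb R$ shows. See Ref. 19 for a critical discussion of that assumption.

Put
$$\mathcal G=\{(y,v):y\in\Gamma,\ v\in F(y)+N_\Gamma(y)\},\qquad \operatorname{res}(y)=\min\{\|v\|:(y,v)\in\mathcal G\}.$$
Since $y+\eta(x,y)\in\Gamma$, we have
$$\eta(x,y)^Tv\le\eta(x,y)^TF(y),\qquad x\in\Gamma,\ (y,v)\in\mathcal G.\tag{3}$$
Thus $\eta(x,y)^TF(y)\ge-\operatorname{res}(y)\|\eta(x,y)\|$, and a point with small residual solves (2) approximately. For $\Gamma=\mathbb R^n$, the residual is $\|F(y)\|$.

**Lemma 2.1.** Let Assumption S hold. For $(x,u),(y,v)\in\mathcal G$,
$$(u-v)^T(x-y)\ge\mu\|x-y\|^2-\varepsilon(\|u\|+\|v\|)\|x-y\|.\tag{4}$$
The same inequality holds with $(y,v)$ replaced by $(x^*,0)$.

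**Proof.** By (1) and (3),
$$\eta(x,y)^Tv+\eta(y,x)^Tu\le-\mu\|x-y\|^2.\tag{5}$$
By (1)–(3), this also holds for $(y,v)=(x^*,0)$. Now apply Definition 2.2. □

**Remark 2.2.** For $\Gamma=\mathbb R^n$, inequality (4) conversely implies (1) for the $\varepsilon$-kernel
$$\eta(x,y)=x-y-\varepsilon\|x-y\|F(y)/\|F(y)\|,$$
where the last term is omitted if $F(y)=0$. In particular, every $F$ with $\|F-G\|\le\varepsilon\|F\|$ for some monotone $G$ is invariant monotone with respect to an $\varepsilon$-kernel. Inequality (4) is related to premonotonicity, for which a result like the next lemma appears in Ref. 20.

For $\lambda>0$ and $x\in\mathbb R^n$, put
$$W_\lambda(x)=\{w:(x-\lambda w,w)\in\mathcal G\}.$$
For monotone $F$, this is the Yosida approximation.

**Lemma 2.2.** Let Assumption S hold with $\varepsilon\le1/2$. Then $W_\lambda(x)$ is nonempty, and each of its elements satisfies $\lambda\|w\|\le3\|x-x^*\|$.

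**Proof.** Put $R=\|x-x^*\|$. Applying (4) to $(x-\lambda w,w)$ and $(x^*,0)$ gives
$$\lambda\|w\|^2\le\|w\|R+\varepsilon\|w\|(R+\lambda\|w\|),$$
which proves the bound.

For $t>0$, the fixed points of $z\mapsto\Pi(x-tF(\Pi z))$ are exactly the points $x-tw$ with $w\in W_t(x)$. They lie within $3R$ of $x$. For $t=0$, the map is constant, and its value lies within $R$ of $x$. By homotopy invariance of the Brouwer degree, there is a fixed point for $t=\lambda$. □

## 3. Invariant Monotone Maps below the Threshold

We begin with three lemmas on finite sequences. For $0<s<1$, write
$$(1-t)^s=1-\sum_{l\ge1}c_l(s)t^l.$$
The coefficients are positive and sum to one. They satisfy
$$\tau_l(s):=\sum_{i\ge l}c_i(s)=\prod_{i=1}^{l-1}\Big(1-\frac si\Big),\qquad c_l(s)=\frac sl\,\tau_l(s),\qquad \frac{c_{l+1}(s)}{c_l(s)}=\frac{l-s}{l+1}.\tag{6}$$

Fix $\alpha,r\in(0,1)$ and an integer $N\ge1/(1-r)$. Put
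$$A=2/(1-\alpha),\qquad \ell=1+\log N.$$
On sequences $Y=(Y_1,\dots,Y_N)$ of vectors or scalars, we use the inner product
$$\langle U,Y\rangle=\sum_{k=1}^Nr^{-k}U_k^TY_k$$
and its norm $\|\cdot\|_r$. Adjoints refer to this inner product.

Let $S$ be the shift, $(SY)_k=Y_{k-1}$ with $Y_0=0$. Define
$$D_s=(I-rS)^s,\qquad D=D_\alpha,\qquad E=D_{\alpha/2},$$
so that $D=E^2$. The operator $rS$ has norm at most $\sqrt r$. Hence
$$\|I-D\|\le1-(1-\sqrt r)^\alpha\le1-(1-r)^\alpha/2.\tag{7}$$
For the constant sequence $\mathbf 1$,
$$(D_s\mathbf 1)_k=(1-r)^s+\sum_{l\ge k}c_l(s)r^l.\tag{8}$$

**Lemma 3.1.** For each $Y$, there is $q\ge0$ such that
$$\|DY\|_r\le q,\qquad\|E^*EY\|_r\le q,\qquad\langle DY,E^*EY\rangle\ge(1-\alpha)q^2.$$
In particular, $\|E^*EY\|_r\le(A/2)\|DY\|_r$.

**Proof.** Complexify the sequence space. By the dilation theorem (Ref. 21), there is a unitary operator $V$ on a larger Hilbert space such that the compression of $V^l$ is $(rS)^l$ for every $l\ge0$. The operator $\hat E=(I-V)^{\alpha/2}$ is normal. The compressions of $\hat E$, $\hat E^*$, and $\hat E^2$ are $E$, $E^*$, and $D$.

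Put $Z=EY$ and $q=\|\hat EZ\|=\|\hat E^*Z\|$. The first two inequalities follow. For $|t|=1$,
$$\operatorname{Re}(1-t)^\alpha\ge\cos(\alpha\pi/2)|1-t|^\alpha\ge(1-\alpha)|1-t|^\alpha.$$
Therefore, by the spectral theorem,
$$\langle DY,E^*EY\rangle=\langle DZ,Z\rangle=\operatorname{Re}\langle\hat E^2Z,Z\rangle\ge(1-\alpha)q^2.$$
Finally, $(1-\alpha)q^2\le q\|DY\|_r$, which gives the last assertion. □

**Lemma 3.2.** There are nonnegative numbers $b_{jk}(s)$ and $b_k(s)$ such that
$$\langle D_sU,D_sY\rangle=\sum_{1\le j<k\le N}b_{jk}(s)(U_k-U_j)^T(Y_k-Y_j)+\sum_{k=1}^Nb_k(s)U_k^TY_k\tag{9}$$
and
$$b_{jk}(\alpha/2)^2\le\frac{A^2r^{-j}}{k-j}\,b_{jk}(\alpha),\qquad b_k(\alpha/2)^2\le A^2\ell\,r^{-k}b_k(\alpha).\tag{10}$$

**Proof.** For $1\le k\le N$ and any integer $j<k$, put $l=k-j$ and
$$b_{jk}(s)=r^{-j}\Big[c_l(s)-\sum_{i=1}^{N-k}r^ic_i(s)c_{l+i}(s)\Big],$$
$$b_k(s)=r^{-k}(1-r)^s\tau_{N-k+1}(s)+\sum_{j\le0}b_{jk}(s).$$
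Consider the symmetric matrix of the form $\langle D_s\cdot,D_s\cdot\rangle$. Multiplying out shows that its $(j,k)$ entry is $-b_{jk}(s)$ for $1\le j<k$. By (8), its $k$th row sum is $b_k(s)$. This gives (9).

Fix $j$ and $k$. Put $\theta_i(s)=1-r^ic_{l+i}(s)/c_l(s)$ for $0\le i\le N-k$, and $\theta_i(s)=1$ for larger $i$. By (6), these numbers lie in $[0,1]$ and are nondecreasing in both $i$ and $s$. Moreover,
$$b_{jk}(s)=r^{-j}c_l(s)\sum_{i\ge1}c_i(s)\theta_i(s)\ge0.$$
For every $p\ge1$,
$$\frac{\tau_p(\alpha/2)^2}{\tau_p(\alpha)}=\prod_{i=1}^{p-1}\Big[1+\frac{\alpha^2}{4i(i-\alpha)}\Big]\le\frac{e^{1/4}}{1-\alpha}\le A.\tag{11}$$
Hence $c_l(\alpha/2)^2\le(A/l)c_l(\alpha)$.

The increments $\pi_i=\theta_i(\alpha)-\theta_{i-1}(\alpha)$ are nonnegative and sum to one. Summation by parts, Jensen's inequality, and (11) give
$$\Big[\sum_ic_i(\alpha/2)\theta_i(\alpha/2)\Big]^2\le\Big[\sum_i\pi_i\tau_i(\alpha/2)\Big]^2\le A\sum_i\pi_i\tau_i(\alpha)=A\sum_ic_i(\alpha)\theta_i(\alpha).$$
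This proves the first inequality in (10), also for $j\le0$.

Applying the Cauchy–Schwarz inequality to the terms of $b_k(\alpha/2)$, we get
$$b_k(\alpha/2)^2\le r^{-k}\Big[A+A^2\sum_{l\ge k}r^l/l\Big]b_k(\alpha).$$
The series is at most $\log(1/(1-r))\le\log N$. □

**Lemma 3.3.** Let $\sigma_1,\dots,\sigma_N\ge0$. Suppose that, for all $j$ and $k$,
$$(U_k-U_j)^T(Y_k-Y_j)\ge-(\sigma_j+\sigma_k)\|Y_k-Y_j\|,\qquad U_k^TY_k\ge-\sigma_k\|Y_k\|.$$
Then
$$\langle EU,EY\rangle\ge-3A\sqrt\ell\,\|\sigma\|_r\|DY\|_r.$$

**Proof.** Use (9) with $s=\alpha/2$, then (10) and the Cauchy–Schwarz inequality, and then (9) with $s=\alpha$ and $U=Y$. This gives
$$-\langle EU,EY\rangle\le A\Big[\sum_{1\le j<k\le N}\frac{r^{-j}(\sigma_j+\sigma_k)^2}{k-j}+\ell\|\sigma\|_r^2\Big]^{1/2}\|DY\|_r.$$
Since $r^{-j}\le r^{-k}$ for $j<k$, the double sum is at most $4\ell\|\sigma\|_r^2$. □

We now build the method. In the next two lemmas, Assumption S holds with $0<\varepsilon\le1/4$.

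**Definition 3.1.** A $(\lambda,\delta,M)$-procedure takes any $x\in\mathbb R^n$ and returns a vector $g$ and a pair $(y,v)\in\mathcal G$ such that, for some $w\in W_\lambda(x)$,
$$\|g-w\|\le\delta\|w\|,\qquad\|v\|\le M\|w\|.$$
We call $w$ a witness. It need not be computed.

**Lemma 3.4.** There is a $(1/(2L),\varepsilon,2)$-procedure that uses $\lceil\log_2(1/\varepsilon)\rceil+1$ evaluations of $F$ and as many projections.

**Proof.** Put $\lambda=1/(2L)$, $z_0=\Pi x$, and $z_{i+1}=\Pi(x-\lambda F(z_i))$. The iteration is a $1/2$-contraction of $\Gamma$, with fixed point $z=x-\lambda w$, where $w\in W_\lambda(x)$. Since $\|z_0-z\|\le\|x-z\|$, we have $\|z_i-z\|\le2^{-i}\lambda\|w\|$.

For $i=\lceil\log_2(1/\varepsilon)\rceil\ge2$, return
$$g=(x-z_i)/\lambda,\qquad y=z_i,\qquad v=g+F(z_i)-F(z_{i-1}).$$
Then $(y,v)\in\mathcal G$ and $\|g-w\|\le\varepsilon\|w\|$. Also, $\|v\|\le(1+\tfrac52\,2^{-i})\|w\|\le2\|w\|$. □

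**Lemma 3.5.** Let $\Lambda\ge1/\varepsilon$, $r=1-\Lambda^{-1/\alpha}$, and $N=\lceil4\Lambda^{1/\alpha}\log\Lambda\rceil$. Suppose that
$$A(\delta+\varepsilon)+2A^2\varepsilon\sqrt\ell\le1/3.\tag{12}$$
Then $N$ calls to a $(\lambda,\delta,M)$-procedure yield a $(\Lambda\lambda,\,5\delta+8\varepsilon,\,2M)$-procedure.

**Proof.** Given $x$, for $k=1,\dots,N$ put
$$x_k=x+\sum_{l=1}^{k-1}c_l(\alpha)r^l(\hat x_{k-l}-x),\qquad \hat x_k=x_k-\lambda g_k,\tag{13}$$
where $g_k$ is the vector returned by the given procedure at $x_k$. Let $\bar x$ be the average of the $\hat x_k$ with weights proportional to $r^{-k}$. Return $\bar g=(x-\bar x)/(\Lambda\lambda)$. Among the $N$ pairs $(y,v)$ obtained, return one with the smallest $\|v\|$.

*Step 1: The error equation.* By Lemma 2.2, choose $w\in W_{\Lambda\lambda}(x)$, and put $z=x-\Lambda\lambda w$. Let $u_k$ be a witness of the $k$th call, and put $y_k=x_k-\lambda u_k$. The pairs $(y_k,u_k)$ and $(z,w)$ belong to $\mathcal G$. Define
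$$Y_k=(y_k-z)/\lambda,\qquad U_k=u_k-w,\qquad\sigma_k=\varepsilon(\|u_k\|+\|w\|),$$
and put $a=\|u\|_r$ and $b=\|w\mathbf 1\|_r$. By (4), the hypotheses of Lemma 3.3 hold. Since $\|\sigma\|_r\le\varepsilon(a+b)$,
$$\langle EU,EY\rangle\ge-3A\varepsilon\sqrt\ell\,(a+b)\|DY\|_r.\tag{14}$$

Equation (13) says that $D(\hat x-x\mathbf 1)=-\lambda g$. Also,
$$Y=(\hat x-x\mathbf 1)/\lambda+(g-u)+\Lambda w\mathbf 1.$$
By (8) and $(1-r)^\alpha=1/\Lambda$,
$$e:=U+DY=(D-I)(g-u)+t,\qquad t_k=\Lambda w\sum_{l\ge k}c_l(\alpha)r^l.$$
We have $\|t_k\|\le\Lambda r^k\|w\|$ and $\sum_{k=1}^Nr^k=r^{N+1}\sum_{k=1}^Nr^{-k}$. Hence $\|t\|_r\le\Lambda r^{N/2}b\le b/\Lambda\le\varepsilon b$. Together with (7), this gives
$$\|e\|_r\le\delta a+\varepsilon b.\tag{15}$$

*Step 2: The size of the witnesses.* Take $q$ from Lemma 3.1. Since $U=e-DY$,
$$\langle EU,EY\rangle=\langle e-DY,E^*EY\rangle\le\|e\|_rq-(1-\alpha)q^2.$$
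Comparison with (14) gives
$$(1-\alpha)q\le\|e\|_r+3A\varepsilon\sqrt\ell\,(a+b).$$
By (15) and (12),
$$a-b\le\|U\|_r\le q+\|e\|_r\le\big[A(\delta+\varepsilon)+2A^2\varepsilon\sqrt\ell\,\big](a+b)\le(a+b)/3.$$
Thus $a\le2b$. Some $k$ therefore has $\|u_k\|\le2\|w\|$, and the returned pair satisfies $\|v\|\le2M\|w\|$.

*Step 3: The accuracy of the average.* By (7), (15), and $U_k^TY_k\ge-\sigma_k\|Y_k\|$,
$$\frac{\|Y\|_r^2}{2\Lambda}\le\langle DY,Y\rangle=\langle e-U,Y\rangle\le(\|e\|_r+\|\sigma\|_r)\|Y\|_r\le(2\delta+4\varepsilon)b\|Y\|_r.$$
The sequence $(\hat x-z\mathbf 1)/\lambda=Y-(g-u)$ therefore has norm at most
$$\Lambda(4\delta+8\varepsilon)b+2\delta b\le\Lambda(5\delta+8\varepsilon)b.$$
Since $\bar g-w=(z-\bar x)/(\Lambda\lambda)$, Jensen's inequality gives $\|\bar g-w\|\le(5\delta+8\varepsilon)\|w\|$. □

**Remark 3.1.** In (12), the factor $\sqrt\ell$ multiplies $\varepsilon$ but not $\delta$. The reason is that (4) is applied to the witnesses, which lie exactly in $\mathcal G$. The lemma can therefore be iterated with the same $\Lambda$ while $\delta$ grows. This produces the factor $\log\log\kappa$ in the threshold.

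**Theorem 3.1.** For each $\gamma\in(0,1]$, there is $\kappa_0(\gamma)$ with the following property. Let $\kappa\ge\kappa_0(\gamma)$, and let Assumption S hold with
$$\varepsilon\le\frac{\gamma^2}{1500}\sqrt{\frac{\log\log\kappa}{\log\kappa}}.\tag{16}$$
Then, from any $x\in\mathbb R^n$, a deterministic method finds $y\in\Gamma$ with
$$\operatorname{res}(y)\le L\|x-x^*\|/\kappa,$$
using at most $\kappa^{1+\gamma}$ evaluations of $F$ and as many projections. Its parameters depend only on $L$, $\kappa$, and $\gamma$.

**Proof.** Increasing $\varepsilon$, we may assume equality in (16). Put
$$\alpha=\frac2{2+\gamma},\qquad B=\Big\lceil\frac{\log\log\kappa}8\Big\rceil,\qquad\Lambda=2(12\kappa)^{1/B}.$$
Then $A\le6/\gamma$. For large $\kappa$, we have $\Lambda\ge1/\varepsilon$ and $\ell\le25\log\kappa/\log\log\kappa$. Hence $2A^2\varepsilon\sqrt\ell\le0.24$. Furthermore,
$$13^{B-1}\varepsilon\le(\log\kappa)^{1/3}\varepsilon\to0\qquad\text{as }\kappa\to\infty.$$
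Thus (12) holds for all $\delta\le13^{B-1}\varepsilon$ when $\kappa$ is large.

Start from Lemma 3.4 and apply Lemma 3.5 $B$ times. Since $5\delta+8\varepsilon\le13\delta$ for $\delta\ge\varepsilon$, we obtain a $(\Lambda^B/(2L),\,13^B\varepsilon,\,2^{B+1})$-procedure. By Lemma 2.2, the pair that it returns at $x$ satisfies
$$\|v\|\le2^{B+1}\cdot6L\Lambda^{-B}\|x-x^*\|=L\|x-x^*\|/\kappa.$$
The number of evaluations is
$$N^B\big(\lceil\log_2(1/\varepsilon)\rceil+1\big)=\kappa^{1+\gamma/2}\exp\big(O((\log\log\kappa)^2)\big),$$
which is at most $\kappa^{1+\gamma}$ for large $\kappa$. □

**Corollary 3.1.** In Theorem 3.1, suppose also that $\mu>0$ and $\kappa\ge3L/\mu$. Then, for each integer $p\ge1$, at most $p\kappa^{1+\gamma}$ evaluations give a point $y$ with $\|y-x^*\|\le2^{-p}\|x-x^*\|$.

**Proof.** By (4), $\mu\|y-x^*\|\le(1+\varepsilon)\operatorname{res}(y)$. Each run of the method therefore halves the distance to $x^*$. □

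## 4. Strongly Invariant Monotone Maps above the Threshold

We use the following theorem of Rubinstein. It is the query form of the construction in Section 3 of Ref. 13; see also Section 1.4 of Ref. 14.

**Proposition 4.1.** See Ref. 13. There are absolute constants $L_0$, $c'>0$, and $\zeta\in(0,1]$ such that the following holds for all large $m$. Suppose that a randomized method, for every $L_0$-Lipschitz $f:\mathbb R^m\to\mathbb R^m$ with $\|f\|\le1$, finds with probability at least $1/2$ a point $s$ with $\|s-f(s)\|\le\zeta$. Then it needs at least $\exp(c'm)$ evaluations of $f$ in the worst case.

The original concerns self-maps of a cube in the normalized Euclidean norm. Our form follows by scaling the cube into the unit ball and composing with the projection onto it. The particular success probability does not matter, since an answer can be checked with one evaluation.

In this section, $C$ denotes an absolute constant that may change from line to line. Fix $f$ as in Proposition 4.1 and a unit vector $e\in\mathbb R^m$. We first deform the fixed-point problem into a trivial one without creating new zeros.

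The function $q(t)=|e^Tt|/(1+\|t\|)$ is $1$-Lipschitz on $\mathbb R^m$. Let $\chi(t)$ equal $1$ when $q(t)\le\zeta/8$, equal $0$ when $q(t)\ge\zeta/4$, and be affine in $q(t)$ in between. For $\xi=(s,t)\in\mathbb R^{2m}$ and $\theta\in[0,1]$, define
$$K_\theta(\xi)=s-\theta\chi(t)f(s),$$
$$H_\theta(\xi)=\big(K_\theta(\xi),\ t+\zeta e-\theta\min\{\|K_\theta(\xi)\|,\zeta\}\,e\big).$$
Put $\xi^*=(0,-\zeta e)$ and $P_\theta(\xi)=H_\theta(\xi)-(\xi-\xi^*)$.

**Definition 4.1.** The point $\xi=(s,t)$ is ordinary if $q(t)\le\zeta/8$ and $\|s-f(s)\|>\zeta$.

**Lemma 4.1.** The following statements hold.

(i) $\|P_\theta(\xi)\|\le2\theta$.

(ii) $\|P_\theta(\xi)-P_{\theta'}(\xi')\|\le C(\theta\|\xi-\xi'\|+|\theta-\theta'|)$.

(iii) $\|\xi-\xi^*\|\le C\|H_\theta(\xi)\|$.

(iv) If $\xi$ is ordinary, then $H_1(\xi)=(s-f(s),t)$ and $\|\xi-\xi^*\|\ge\zeta/4$.

**Proof.** We have
$$P_\theta(\xi)=-\theta\big(\chi(t)f(s),\ \min\{\|K_\theta(\xi)\|,\zeta\}e\big).$$
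The vector in parentheses has norm at most $2$ and is $C$-Lipschitz in $(\theta,\xi)$. This gives (i) and (ii).

For (iii), put $h=\|H_\theta(\xi)\|$. Then $\|K_\theta(\xi)\|\le h$ and $\|t+\zeta e\|\le2h$. Since $q(-\zeta e)\ge\zeta/2$, the $(8/\zeta)$-Lipschitz function $\chi$ vanishes at $-\zeta e$. Hence $\|s\|\le h+\chi(t)\le h+16h/\zeta$.

The formula in (iv) is immediate. The inequality follows from $\|t+\zeta e\|\ge q(-\zeta e)-q(t)$. □

We now place copies of $H_\theta$ at many length scales. Let $\beta>0$ be small. Put $T_j=(1+\beta^2)^{j/2}$, and let $d$ be the least integer with $T_d\ge1/\beta$. Then
$$d\le3\beta^{-2}\log(1/\beta).\tag{17}$$
Define amplitudes and length scales by
$$a_0=1,\qquad a_j=\beta T_{j-1}\quad(1\le j\le d),\qquad r_j=4^{-j}a_j.$$
They satisfy $\sum_{i\le j}a_i^2=T_j^2$ and $r_{j+1}\le r_j/2$.

For $x=(x_0,\dots,x_d)$ with $x_j\in\mathbb R^{2m}$, put $\xi_j=x_j/r_j$ and
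$$\rho_j(x)=\Big[\sum_{i\le j}a_i^2\min\{1,\,4\|\xi_i-\xi^*\|/\zeta\}^2\Big]^{1/2}\in[0,T_j].$$
With $t_+=\max\{t,0\}$, set
$$\theta_0(x)=\Big(\frac{2\rho_d(x)}{T_d}-1\Big)_+,\qquad\theta_j(x)=\Big(\frac{2\rho_{j-1}(x)}{T_{j-1}}-1\Big)_+\quad(1\le j\le d).$$
Thus each block $j\ge1$ is controlled by the coarser blocks, while block $0$ is controlled by all of them. Finally, put $x_j^*=r_j\xi^*$, and define $F=(F_0,\dots,F_d)$ by
$$F_j(x)=a_jH_{\theta_j(x)}(\xi_j)=4^j(x_j-x_j^*)+p_j(x),\qquad p_j(x)=a_jP_{\theta_j(x)}(\xi_j).\tag{18}$$
Then $F(x^*)=0$ and $\|x^*\|\le2\zeta$.

**Lemma 4.2.** There are absolute constants $\beta_0,C_1,\Phi_0>0$ such that the following holds for $\beta\le\beta_0$. The map $F$ is $5^d$-Lipschitz. For all $x,y$, with $\Phi=\max\{\|F(x)\|,\|F(y)\|\}$,
$$(F(x)-F(y))^T(x-y)\ge\tfrac12\|x-y\|^2-C_1\beta\Phi\|x-y\|.\tag{19}$$
If $\Phi\le\Phi_0$, the last term in (19) can be omitted.

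**Proof.** We have $(2t-1)_+\le t$ on $[0,1]$, and $1/T_d\le\beta$. Together with Lemma 4.1(iii), this gives
$$a_j\theta_j(x)\le\beta\rho_d(x)\quad(0\le j\le d),\qquad\rho_d(x)\le C\|F(x)\|.\tag{20}$$
Put
$$h_j=\|x_j-y_j\|,\quad h=\|x-y\|,\quad Q=\sum_j4^jh_j^2,\quad\Delta_j=\|p_j(x)-p_j(y)\|.$$
By Lemma 4.1(i) and (20),
$$\Delta_j\le\min\{4a_j,\ C\beta\Phi\}.\tag{21}$$
Since $a_i/r_i=4^i$, we have $|\rho_j(x)-\rho_j(y)|\le C\sum_{i\le j}4^ih_i$. Lemma 4.1(ii) then gives
$$\Delta_j\le Ca_j\theta_j(x)\frac{h_j}{r_j}+C\beta\sum_{i<j}4^ih_i,\qquad j\ge1.\tag{22}$$
The same bound holds for $j=0$, with the sum taken over all $i$. Hence $F$ is Lipschitz with constant $C(d+1)4^d$, which is at most $5^d$ for small $\beta$.

The left side of (19) is at least $Q-\sum_j\Delta_jh_j$. We divide the sum into three parts.

First, (21) gives $\Delta_0h_0\le C\beta\Phi h$.

Second, consider the indices $j\ge1$ with $r_j\le h$. Using both bounds in (21),
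$$\Delta_jh_j\le\tfrac14\,4^jh_j^2+4^{-j}\Delta_j^2\le\tfrac14\,4^jh_j^2+C\beta\Phi r_j.$$
These $r_j$ sum to at most $2h$. Their total contribution is therefore at most $Q/4+C\beta\Phi h$.

Third, consider the indices $j\ge1$ with $r_j>h$. By (20) and (22), their contribution is at most
$$C\beta\Phi\sum_{r_j>h}\frac{h_j^2}{r_j}+C\beta\sum_{i<j}2^{-(j-i)}(2^ih_i)(2^jh_j)\le C\beta\Phi h+C\beta Q.$$
Taking $C\beta\le1/4$ and using $Q\ge h^2$ proves (19).

Finally, by (20), we can choose $\Phi_0$ so that $\Phi\le\Phi_0$ forces $\rho_d\le1/2$ at both points. All the $\theta_j$ then vanish there, and the left side of (19) equals $Q$. □

**Theorem 4.1.** There are absolute constants $C,c,\kappa_1>0$ with the following property. Let $\kappa\ge\kappa_1$ and $n\ge(\log\kappa)^2$. Then there is a family of pairs $(F,\eta)$ on $\Gamma=\mathbb R^n$, with common constants $L$ and $\mu>0$, such that:

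(i) Each pair satisfies Assumption S with $3L/\mu\le\kappa$ and
$$\varepsilon=C\sqrt{\log\log\kappa/\log\kappa}.$$

(ii) Each kernel is continuous, and $\eta(x,y)=x-y+O(\|x-y\|^2)$, with a constant depending only on $\kappa$.

(iii) Suppose that a randomized method may evaluate both $F$ and $\eta$. Suppose that, for every pair in the family, it finds with probability at least $2/3$ a point $y$ with
$$\|F(y)\|\le L\|x^*\|/\kappa\qquad\text{or}\qquad\|y-x^*\|<\|x^*\|/8.\tag{23}$$
Then it needs at least $\exp(cn/\log\kappa)$ evaluations in the worst case.

**Proof.** Take $\beta=2\varepsilon_*(\kappa)$. For large $\kappa$, (17) gives $d\le\frac38\log\kappa$. Thus $L=5^d$ satisfies $6L\le\kappa$. Put
$$\mu=1/2,\qquad\varepsilon=C_1\beta,\qquad m=\lfloor n/(2d+2)\rfloor.$$
For each $f$ and $e$, define $F$ by (18), and let it act as the identity on any remaining coordinates. Lemma 4.2 remains valid.

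Define
$$\omega(h)=\min\{\varepsilon h,\ (L+1)h^2/\Phi_0\},$$
$$\eta(x,y)=x-y-\omega(\|x-y\|)\frac{F(y)}{\max\{\|F(y)\|,\Phi_0\}}.\tag{24}$$
This is an $\varepsilon$-kernel satisfying (ii).

We verify (1), with $h=\|x-y\|$. The correction term in (24) contributes a nonpositive amount to the left side of (1). If $\Phi\le\Phi_0$, then (1) follows from the last assertion of Lemma 4.2. If $\Phi>\Phi_0$, the correction contributes at most $-\omega(h)\Phi$. By (19) and the Lipschitz bound,
$$\tfrac12h^2-(F(x)-F(y))^T(x-y)\le\min\{\varepsilon\Phi h,\ (L+1)h^2\}\le\omega(h)\Phi.$$
Thus (1) holds in this case too, and (i) is proved.

Call $x$ ordinary if every $\xi_j=(s_j,t_j)$ is ordinary. At such a point, Lemma 4.1(iv) gives $\rho_j=T_j$ and $\theta_j=1$ for all $j$. Hence $F(x)=F^\circ(x)$, where
$$F_j^\circ(x)=a_j\big(s_j-f(s_j),\ t_j\big),$$
again with the identity on the remaining coordinates. The map $F^\circ$ does not depend on $e$. From block $0$, an ordinary point has $\|F(x)\|>\zeta$ and $\|x-x^*\|\ge\zeta/4$. Since $\|x^*\|\le2\zeta$, no ordinary point satisfies (23).

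Consider a method as in (iii) that uses at most $N$ evaluations. By (24), an evaluation of $\eta$ can be replaced by one evaluation of $F$. Given $f$, simulate the method with $F^\circ$ in place of $F$ for at most $N$ evaluations, and evaluate $F^\circ$ at its output as well. This uses at most $(N+1)(d+1)$ evaluations of $f$.

Now choose $e$ uniformly on the unit sphere, and run the method on $F$ with the same internal randomness. The simulated points do not depend on $e$. By the standard bound on spherical caps, the probability that some block of a simulated point has $q(t_j)>\zeta/8$ is at most
$$2(N+1)(d+1)\exp(-m\zeta^2/128).\tag{25}$$

Suppose that (25) is at most $1/6$. Then, with probability at least $1/2$, no such block occurs and the run on $F$ succeeds. On this event, some simulated block must satisfy $\|s_j-f(s_j)\|\le\zeta$. Otherwise all simulated points would be ordinary, the two runs would coincide by induction, and their common output would violate (23). The simulation therefore solves the problem of Proposition 4.1, and $(N+1)(d+1)\ge\exp(c'm)$.

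Whether or not (25) is at most $1/6$, we conclude that
$$(N+1)(d+1)\ge\exp(c''m)/12$$
for an absolute $c''>0$. For large $\kappa$, we have $m\ge n/(2\log\kappa)\ge(\log\kappa)/2$ and $d+1\le\log\kappa$. This proves (iii). □

**Remark 4.1.** The maps in Theorem 4.1 are strictly invariant monotone. The lower bound therefore applies to all five classes in Diagram 1 of Ref. 6.

## 5. Kernels Induced by a Change of Variables

Let $\varphi:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with invertible Jacobian $J$. The associated kernel is
$$\eta(x,y)=J(y)^{-1}(\varphi(x)-\varphi(y)).\tag{26}$$
If $G$ is monotone, then $F(x)=J(x)^TG(\varphi(x))$ is invariant monotone with respect to (26). For these kernels, the admissible distortion does not shrink as $\kappa$ grows.

**Theorem 5.1.** For each $\gamma\in(0,1]$, there is $\kappa_2(\gamma)$ with the following property. Let Assumption S hold for a kernel (26) with $\|J(x)-I\|\le\gamma^2/1500$ for all $x$. Then the conclusion of Theorem 3.1 holds for every $\kappa\ge\kappa_2(\gamma)$. The method does not use $\varphi$.

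**Proof.** Put $\varepsilon=\gamma^2/375$ and $\alpha=2/(2+\gamma)$. Then $\varphi-\mathrm{id}$ is $\varepsilon$-Lipschitz, and $\|J^{-1}-I\|\le\varepsilon$. Also,
$$\|\varphi(x)-\varphi(y)-J(y)(x-y)\|\le(\varepsilon/2)\|x-y\|$$
and $\|J^{-1}\|\le2$, so $\eta$ is an $\varepsilon$-kernel.

In the proof of Lemma 3.5, put
$$U_k'=J(y_k)^{-T}u_k-J(z)^{-T}w,\qquad Y_k'=(\varphi(y_k)-\varphi(z))/\lambda.$$
By (5), every term of (9) is nonnegative for the sequences $U'$ and $Y'$. Hence $\langle EU',EY'\rangle\ge0$. Identity (9) with $s=\alpha$ and the Lipschitz bound on $\varphi-\mathrm{id}$ give
$$\|D(Y'-Y)\|_r\le\varepsilon\|DY\|_r.$$
Moreover, $\|U'-U\|_r\le\varepsilon(a+b)$ and $\|U'\|_r\le2(a+b)$. By the last assertion of Lemma 3.1,
$$\langle EU,EY\rangle\ge\langle U-U',E^*EY\rangle+\langle U',E^*E(Y-Y')\rangle\ge-\tfrac32A\varepsilon(a+b)\|DY\|_r.$$
Thus (14), and hence Lemma 3.5, holds with $\ell$ replaced by $1$.

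Since $A\le6/\gamma$, condition (12) now holds for $\delta=\varepsilon$ and every $\Lambda$. Apply the lemma once to the procedure of Lemma 3.4, with $\Lambda=24\kappa$. By Lemma 2.2, the returned pair satisfies $\|v\|\le L\|x-x^*\|/\kappa$. For fixed $\gamma$, the cost is $O(\kappa^{1+\gamma/2}\log\kappa)$. □

## 6. Conclusions

We have determined, up to constant factors, how far a kernel may deviate from $x-y$ before invariant monotonicity stops guaranteeing efficient solution methods. Diagram 1 collects the results. It assumes Assumption S, a fixed $\gamma\in(0,1]$, large $\kappa$, and, in the second line, $n\ge(\log\kappa)^2$.

$$\begin{array}{lcl}
\varepsilon\le\gamma^2\varepsilon_*(\kappa)/1500&\Longrightarrow&\kappa^{1+\gamma}\text{ evaluations suffice}\\[3pt]
\varepsilon\ge C\varepsilon_*(\kappa)&\Longrightarrow&\exp(cn/\log\kappa)\text{ are needed in the worst case}\\[3pt]
\text{kernel (26), }\|J-I\|\le\gamma^2/1500&\Longrightarrow&\kappa^{1+\gamma}\text{ evaluations suffice}
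\end{array}$$

Equivalently, for small $\varepsilon$, the best relative residual that can be guaranteed over all $\varepsilon$-kernels with a dimension-free number of evaluations is
$$\exp\big(-\Theta(\varepsilon^{-2}\log(1/\varepsilon))\big).$$

Three questions remain open here. The constants on the two sides of the threshold do not match. The upper bound does not cover invariant pseudomonotone maps. In the lower bound, the kernel varies with the map, and we do not know whether one fixed kernel close to $x-y$ can be equally hard.
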